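# Simulating Reflected Diffusions under Convex Constraints at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many stochastic systems are confined to a convex set by reflection at its boundary. On a general convex set, the best known pathwise error for simulating such a system with $N$ steps is of order $(\ln N/N)^{1/4}$, whereas $(\ln N/N)^{1/2}$ is attainable without constraints. We close this gap, which dates from the 1990s. Our method, Slack-Adaptive Velocity Projection (SAVP), has error $\mathcal O(\sqrt{\ln N/N})$ at expected cost $N$. This holds on every convex body and for all bounded Lipschitz coefficients, including degenerate ones, and the rate is optimal. SAVP corrects infeasible iterates with the velocity constraints that Kolev, Martius and Muehlebach used for online learning. It needs only their constraint violation oracle and never projects onto the feasible set. We also show that the exponent $1/4$ cannot be improved for the classical projected Euler scheme, even with additive noise and a single quadratic constraint besides linear ones.

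## 1 Introduction

Stochastic differential equations are a basic modeling tool in physics, operations research and machine learning, and their simulation is well understood when the state can move freely. Often it cannot. Queues are nonnegative, particles stay in their container, and a Langevin sampler has to respect the support of its target (Bubeck et al., 2018).

The standard model for these situations is the reflected equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+dK_t,\qquad X_0=x_0,\qquad X_t\in\mathcal C,\qquad t\in[0,1].\tag{1}$$

Here $\mathcal C:=\{x\in\mathbb R^n\mid g_i(x)\ge0,\ i=1,\dots,m\}$ and $W$ is a $q$-dimensional Brownian motion. The reaction $K$ is continuous, adapted and of finite variation $|K|$. It satisfies $dK_t=\nu_t\,d|K|_t$, where $\nu_t$ is a unit vector with

$$\nu_t^\top(x-X_t)\ge0\quad\text{for all }x\in\mathcal C.\tag{2}$$

We measure the quality of an approximation $\hat X$ by

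$$e_p(\hat X):=\Big(\mathbb E\sup_{t\le1}\|X_t-\hat X_t\|^p\Big)^{1/p},\qquad p\ge2.$$

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\mathcal B_R$ is the centered ball of radius $R$.

**Assumption 1.1.** There are $r,R>0$ and $B\ge1$ such that: **1)** every $g_i$ is concave and $1$-Lipschitz, with $g_i(0)\ge r$; **2)** $\mathcal C\subseteq\mathcal B_R$; **3)** $b$ and $\sigma$ are bounded by $B$ and $B$-Lipschitz on $\mathbb R^n$.

Under this assumption, (1) has a unique strong solution (Tanaka, 1979). Neither a smooth boundary nor ellipticity is required. After a translation, every compact convex set with nonempty interior is covered: take $m=1$ and $g_1=r(1-\text{gauge of }\mathcal C)$, where $\mathcal B_r\subseteq\mathcal C$.

**Assumption 1.2** (Interaction protocol). A method may:

1. evaluate $b$ and $\sigma$ at a point;
2. observe $W$ at a time of its choice;
3. submit a point $y$ to the *constraint violation oracle*, which returns the value $g_i(y)$ and a supergradient $\nabla g_i(y)$ for each $i\in I(y):=\{i\mid g_i(y)\le0\}$.

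Its *cost* is the number of these operations.

Without constraints, the smallest error at expected cost $N$ has order $\sqrt{\ln N/N}$. For a general convex set, the known bound is the square root of this, even if exact projections onto $\mathcal C$ are available. This leaves two questions. Is the exponent $1/4$ only a weakness of the analysis of the classical scheme? And does any method attain the unconstrained rate? We show that the answers are no and yes, respectively.

### 1.1 Related Work

The projected Euler scheme was analyzed by Słomiński (1994), Pettersson (1995) and Słomiński (2001). Its error is $\mathcal O((\ln N/N)^{1/4})$ on general convex sets and $\mathcal O((\ln N/N)^{1/2})$ on polyhedra. The second bound uses the Lipschitz continuity of the polyhedral reflection map (Dupuis and Ishii, 1991), with a constant that depends on the polyhedron. The same two exponents appear for penalization (Słomiński, 2013).

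The Euler–Peano scheme has order $1/2$ (Słomiński, 1994), but each of its steps requires the exact reflection of a Brownian path. This can be simulated for special sets such as half-spaces (Lépingle, 1995). Higher orders are known for the weak error in smooth domains (Leimkuhler et al., 2023). To our knowledge, no method of finite cost had been shown to beat the exponent $1/4$ on general convex sets, and no example had shown this exponent to be sharp.

Our oracle and correction step come from the online learning algorithm of Kolev, Martius and Muehlebach (2023). Following Muehlebach and Jordan (2022), they replace the position constraint $g_i\ge0$ by the velocity constraint $\nabla g_i^\top v\ge-\alpha g_i$ and allow slightly infeasible iterates. Their analysis has two parts. The reaction generated by violated constraints is harmless against every feasible comparator, and the violation is small at every step. Our error bound has two similar parts, with the unknown solution $X_t$ as the comparator.

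Velocity constraints have also been used for accelerated optimization, where they are imposed on satisfied constraints too (Muehlebach and Jordan, 2023), and for variational inequalities (Zhang et al., 2024). For $\alpha=1$ and no driving term, the velocity projection is the feasibility step of Polyak (1969) and Robinson (1972). Bernicot and Venel (2011) proved convergence of a scheme with linearized constraints for stochastic sweeping processes.

Taking smaller steps near a boundary is an old idea. It underlies the walk on spheres (Muller, 1956), whose steps can be counted with subharmonic potentials (Binder and Braverman, 2012). For reflected diffusions, adaptive steps were used by Bayer et al. (2010) for the weak error and proposed for multilevel simulation in unpublished work of Giles and Ramanan. Neuenkirch et al. (2019) used them for discontinuous drifts. A rule based on the distance to the boundary is too expensive under Assumption 1.1, because a degenerate diffusion may spend all its time there. Our rule instead compares the slack of the constraints with the noise that acts on them.

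Our lower bound uses the harmonic function that Varadhan and Williams (1985) introduced for Brownian motion in a wedge.

### 1.2 Main Contributions

1. SAVP has error $\mathcal O(\sqrt{\ln N/N})$ at expected cost $N$, which is optimal. The cost of accuracy $\epsilon$ falls from $\epsilon^{-4}\ln(1/\epsilon)$ to $\epsilon^{-2}\ln(1/\epsilon)$.

2. SAVP accesses $\mathcal C$ only through violated constraints. Its constants depend on $\mathcal C$ only through $r$ and $R$, and not on curvature, corner angles or the number of constraints.

3. For every $\beta\in(0,1/4]$, we give a fixed equation on which the projected Euler scheme has error at least $N^{-1/4-\beta}$ for all large $N$.

4. Expectations of Lipschitz path functionals can be computed to accuracy $\epsilon$ at expected cost $\mathcal O(\epsilon^{-2}\ln^3(1/\epsilon))$.

### 1.3 Outline

Section 2 presents the method and its guarantee. Section 3 gives the lower bound for the projected Euler scheme, and Section 4 treats expectations. Full proofs of the two theorems are in Appendices A and B.

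## 2 Simulation under Unknown Convex Constraints

### 2.1 The Projected Euler Scheme

The classical scheme starts at $P_0=x_0$ and iterates

$$P_{k+1}=\mathrm{Proj}_{\mathcal C}\big(P_k+b(P_k)/N+\sigma(P_k)(W_{(k+1)/N}-W_{k/N})\big).\tag{3}$$

Between projections, its path leaves $\mathcal C$ by as much as $\sqrt{\ln N/N}$. The bound on the *squared* error contains the product of this violation and $|K|_1$, which explains the exponent $1/4$. To reach error $\sqrt\delta$, we will keep the violation at $\mathcal O(\delta)$ at all times. A uniform grid needs about $\delta^{-2}$ steps for this. We need only $\mathcal O(\delta^{-1}\ln(1/\delta))$.

### 2.2 Overview

For $a\ge0$, let $\mathcal C_a:=\{y\mid g_i(y)\ge-a\ \forall i\}$. One oracle call decides membership in $\mathcal C_a$. We control the violation in two ways.

First, when an iterate leaves $\mathcal C_\delta$, we correct it by the shortest vector in the velocity polyhedron

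$$V(y):=\{v\in\mathbb R^n\mid\nabla g_i(y)^\top v\ge-g_i(y)\ \ \forall i\in I(y)\}.$$

Second, a noise increment may consume at most half of each relaxed slack $g_i+2\delta$. Projecting the increment to enforce this would distort the noise. We therefore shorten the time step until all likely increments comply.

### 2.3 Slack-Adaptive Velocity Projection (SAVP)

Let $\mathcal E$ be the set of the $2q$ signed coordinate vectors of $\mathbb R^q$.

> **Algorithm 1** (SAVP)
>
> **Input:** $p\ge2$ and $\delta\in\{1/2,1/3,\dots\}$.
>
> **Initialization:** $t_0=0$, $y_0=x_0$, $L=4B+16q^2(p+4)\ln(1/\delta)$.
>
> **For** $k=0,1,\dots$, as long as $t_k<1$:
>
> 1. **Freeze.** If $t_k$ is a multiple of $\delta$, set $(b_k,\sigma_k)=(b(y_k),\sigma(y_k))$. Otherwise keep the previous values.
> 2. **Measure the slack.** Let $\rho_k$ be the largest $\rho\in\{2^{-j}\sqrt\delta\mid j=0,1,\dots\}$ such that $y_k+\rho\sigma_ke\in\mathcal C_{2\delta}$ for all $e\in\mathcal E$. Find it by halving or doubling $\rho_{k-1}$, where $\rho_{-1}=\sqrt\delta$.
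> 3. **Choose the step.** Let $t_{k+1}$ be the smaller of $t_k+\rho_k^2/L$ and the next multiple of $\delta$. Set $h_k=t_{k+1}-t_k$.
> 4. **Observe** $u_k=W_{t_{k+1}}-W_{t_k}$. If $\|u_k\|>\rho_k/(2\sqrt q)$, replace $u_k$ by $0$.
> 5. **Move** to $y=\tilde y_k:=y_k+\sigma_ku_k+h_kb_k$.
> 6. **Correct.** While $y\notin\mathcal C_\delta$, replace $y$ by $y+\arg\min_{v\in V(y)}\|v\|$. Then set $y_{k+1}=y$.
>
> **Output:** $\hat X_t=y_k$, where $t_k$ is the last grid point not exceeding $t$.

### 2.4 Main Result

**Theorem 2.1** (Optimal rate). *Suppose Assumption 1.1 holds. There is a constant $C$, depending only on $p,q,r,R,B$, such that Algorithm 1 satisfies the following for all admissible $\delta$ and all $x_0\in\mathcal C$:*

- **(error)** $e_p(\hat X)\le C\sqrt\delta$;
- **(feasibility)** $g_i(\hat X_t)\ge-\delta$ *for all $i$ and $t$;*
- **(cost)** *the expected cost is at most $C\delta^{-1}\ln(1/\delta)$, and the expected number of velocity projections is at most $C/\delta$.*

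*In particular, for large $N$, expected cost $N$ suffices for error $\mathcal O(\sqrt{\ln N/N})$.*

The rate is optimal by the following result of Müller-Gronbach (2002). Consider an unconstrained equation with globally Lipschitz coefficients and $\sigma(x_0)\ne0$. There is $c>0$ such that, for large $N$, every method that observes $W$ at sequentially chosen times, at most $N$ on average, has $e_p\ge c\sqrt{\ln N/N}$. Our setting contains such equations for every $\mathcal C$. Indeed, if $x_0=0$, $b=0$ and $\sigma$ is supported in $\mathcal B_{r/2}$, then the solution never reaches the boundary.

### 2.5 Proof Sketch of Theorem 2.1

The proof starts from two geometric facts. The first is the comparator inequality of Kolev et al. (2023), in the form we need.

**Claim 2.2** (Corrections). *For every $y\in\mathbb R^n$, the set $V(y)$ is nonempty, and its shortest element $v$ satisfies:*

*i) $\|y+v-x\|\le\|y-x\|$ for all $x\in\mathcal C$;*

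*ii) $\|y+v\|^2\le\|y\|^2-2r\|v\|$;*

*iii) $\|v\|>\delta$ if $y\notin\mathcal C_\delta$.*

*Proof.* For $x\in\mathcal C$, concavity gives $\nabla g_i(y)^\top(x-y)\ge g_i(x)-g_i(y)\ge-g_i(y)$. Hence $x-y\in V(y)$, and the optimality of $v$ yields $v^\top(x-y)\ge\|v\|^2$. Expanding the square proves i).

Since $\mathcal B_r\subseteq\mathcal C$, we may take $x=-rv/\|v\|$ when $v\neq0$. This gives $v^\top y\le-r\|v\|-\|v\|^2$, which proves ii). Part iii) follows from $\|\nabla g_i\|\le1$. ∎

By ii) and iii), the loop in Step 6 terminates. Thus $y_k\in\mathcal C_\delta$ for all $k$, which is the feasibility statement.

**Claim 2.3** (Slack). *Let $\|u\|\le\rho_k/(2\sqrt q)$ and $0\le h\le h_k$. Then $y_k\pm2\sigma_ku\in\mathcal C_{2\delta}$ and*

$$g_i(y_k+\sigma_ku)-g_i(y_k)\ge-\tfrac12\big(g_i(y_k)+2\delta\big)\quad\text{for all }i.\tag{4}$$

*Moreover, $y_k+\sigma_ku+hb_k\in\mathcal C_{7\delta/4}$.*

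*Proof.* We have $\|2u\|_1\le\rho_k$, so $y_k\pm2\sigma_ku$ are convex combinations of the points accepted in Step 2. Concavity at the midpoint of $y_k$ and $y_k+2\sigma_ku$ gives (4), and hence $y_k+\sigma_ku\in\mathcal C_{3\delta/2}$. Finally, $\|hb_k\|\le B\delta/L\le\delta/4$. ∎

Inequality (4) is the velocity constraint with $\alpha=1/2$ for the relaxed functions $g_i+2\delta$, written with finite differences.

**Error.** By Claim 2.2 i), corrections never move the iterate away from $X_t$. By Claim 2.3, the interpolated path stays within $\mathcal O(\delta)$ of $\mathcal C$ with high probability. The true reaction therefore adds only $\mathcal O(\delta)|K|_1$ to the squared error.

**Cost.** Let $\varrho(y)$ be the radius of Step 2 before rounding. We show that $-\ln\varrho$ is convex and $\mathcal O(1/\delta)$-Lipschitz. Whenever the constraints shorten a step, the noise raises this potential by at least $1/(16L)$ in expectation. The drift and the corrections have total expected length $\mathcal O(1)$, so they lower it by at most $\mathcal O(1/\delta)$. Updates of $\sigma_k$ have an effect of the same order. Hence the expected number of shortened steps is $\mathcal O(L/\delta)$. No density estimate for $X$ is needed, which is why corners and degenerate noise cause no difficulty.

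## 3 The Projected Euler Scheme under Nonlinear Constraints

### 3.1 Problem Formulation

Fix $\beta\in(0,1/4]$ and set

$$\vartheta=\frac{\pi}{2(1+\beta)},\qquad\mu=\cot\vartheta\in(0,1),\qquad M=\lceil\beta^{-2}\rceil.$$

Let $\mathcal C\subset\mathbb R^3$ be the convex body given by

$$g_1=x_1-x_2,\qquad g_2=x_1+x_2,\qquad g_3=x_1-\tfrac12x_3^2,\qquad g_4=1-x_1.$$

It is a bounded wedge whose edge is cut off by a parabolic face. We consider

$$dX_t=\big(dW^{(1)}_t,\ \mu\,dW^{(2)}_t,\ Mt^{M-1}dt\big)+dK_t,\qquad X_0=0.\tag{5}$$

To obtain an autonomous equation, append time as a fourth coordinate constrained to $[-1,2]$, and truncate the drift outside this range. After a translation, the gauge description then satisfies Assumption 1.1. None of these changes affects the error of (3).

### 3.2 Lower Bound

**Theorem 3.1** (Sharpness of the exponent $1/4$). *For equation (5) and all sufficiently large $N$, the projected Euler scheme satisfies*

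$$\max_{0\le k\le N}\mathbb E\big[X^{(3)}_{k/N}-P^{(3)}_k\big]\ \ge\ N^{-1/4-\beta}.$$

*Consequently, $e_p\ge N^{-1/4-\beta}$ for every $p$ and every interpolation of the iterates.*

The error is thus already visible in the mean of one coordinate.

### 3.3 Proof Sketch of Theorem 3.1

Only the parabolic face exerts a force on $x_3$. At height $x_3=\theta$, this face has slope $\theta$ and width $\theta^2$. The true process receives an expected reaction of at most $\mathcal O(\theta^{2\beta})$ from it.

The scheme moves in steps of length $\eta=N^{-1/2}$ and cannot resolve a face narrower than $\eta$. Every step that lands in the polar cone of the wedge is projected onto that face, however narrow it is. The resulting reaction is at least about $\eta^\beta$. When $\theta^2$ is slightly smaller than $\eta$, the two third coordinates therefore differ by about $\theta\eta^\beta\approx\eta^{1/2+\beta}$. The drift in (5) carries $x_3$ slowly through all scales, so one equation serves for every $N$.

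## 4 Application to Expectations

**Corollary 4.1.** *Suppose Assumption 1.1 holds, and let $F$ be a measurable path functional that is $1$-Lipschitz in the supremum norm. For $\epsilon\le1/2$, one can estimate $\mathbb EF(X)$ with root-mean-square error $\epsilon$ at expected cost $\mathcal O(\epsilon^{-2}\ln^3(1/\epsilon))$.*

*Proof.* We use the multilevel estimator of Giles (2008). Let $F_l$ be the value of $F$ on the output of SAVP with $p=2$ and $\delta=2^{-l}$, and let $F_0=0$. Two levels can share a Brownian path, since each announces its next time before observing it and the requests can be served in increasing order (Giles et al., 2016).

By Theorem 2.1, $F_l-F_{l-1}$ has variance $\mathcal O(2^{-l})$ and expected cost $\mathcal O(l2^l)$. The bias is at most $\epsilon/2$ at a level $l_*$ with $2^{l_*}=\mathcal O(\epsilon^{-2})$. On level $l\le l_*$, average $\lceil C\epsilon^{-2}l_*2^{-l}\rceil$ independent copies. For large $C$, the total variance is at most $\epsilon^2/2$, and the expected cost is $\mathcal O(\epsilon^{-2}l_*^3)$. ∎

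With the exponent $1/4$, the same argument gives only $\epsilon^{-4}$, up to logarithms.

## 5 Broader Impact

This work is theoretical. It may be useful when the state space of a diffusion is described by many nonlinear inequalities, as in constrained sampling, and exact projections are expensive. The output can violate the constraints by $\delta$. If exact feasibility matters, multiplying it by $r/(r+\delta)$ restores feasibility and adds only $\mathcal O(\delta)$ to the error.

## 6 Conclusion

Reflection in a convex body does not change the optimal order of uniform pathwise approximation, which remains $\sqrt{\ln N/N}$. SAVP attains this order using only local information about violated constraints. The projected Euler scheme does not, and its classical exponent $1/4$ is sharp. Our example for the latter has degenerate noise. We do not determine the order of that scheme under uniform ellipticity, or the best order of other methods on a fixed grid.

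## References

- C. Bayer, A. Szepessy, R. Tempone. Adaptive weak approximation of reflected and stopped diffusions. *Monte Carlo Methods Appl.* 16, 2010.
- F. Bernicot, J. Venel. Stochastic perturbation of sweeping process and a convergence result for an associated numerical scheme. *J. Differential Equations* 251, 2011.
- I. Binder, M. Braverman. The rate of convergence of the walk on spheres algorithm. *Geom. Funct. Anal.* 22, 2012.
- S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 2018.
- P. Dupuis, H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics* 35, 1991.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.
- M. B. Giles, C. Lester, J. Whittle. Non-nested adaptive timesteps in multilevel Monte Carlo computations. In *Monte Carlo and Quasi-Monte Carlo Methods*, Springer, 2016.
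- P. Kolev, G. Martius, M. Muehlebach. Online learning under adversarial nonlinear constraints. *NeurIPS*, 2023.
- B. Leimkuhler, A. Sharma, M. V. Tretyakov. Simplest random walk for approximating Robin boundary value problems and ergodic limits of reflected diffusions. *Ann. Appl. Probab.* 33, 2023.
- D. Lépingle. Euler scheme for reflected stochastic differential equations. *Math. Comput. Simulation* 38, 1995.
- M. Muehlebach, M. I. Jordan. On constraints in first-order optimization: a view from non-smooth dynamical systems. *J. Mach. Learn. Res.* 23, 2022.
- M. Muehlebach, M. I. Jordan. Accelerated first-order optimization under nonlinear constraints. arXiv:2302.00316, 2023.
- M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.* 27, 1956.
- T. Müller-Gronbach. The optimal uniform approximation of systems of stochastic differential equations. *Ann. Appl. Probab.* 12, 2002.
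- A. Neuenkirch, M. Szölgyenyi, L. Szpruch. An adaptive Euler–Maruyama scheme for stochastic differential equations with discontinuous drift and its convergence analysis. *SIAM J. Numer. Anal.* 57, 2019.
- R. Pettersson. Approximations for stochastic differential equations with reflecting convex boundaries. *Stochastic Process. Appl.* 59, 1995.
- B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.
- S. M. Robinson. Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* 19, 1972.
- L. Słomiński. On approximation of solutions of multidimensional SDE's with reflecting boundary conditions. *Stochastic Process. Appl.* 50, 1994.
- L. Słomiński. Euler's approximations of solutions of SDEs with reflecting boundary. *Stochastic Process. Appl.* 94, 2001.
- L. Słomiński. Weak and strong approximations of reflected diffusions via penalization methods. *Stochastic Process. Appl.* 123, 2013.
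- H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.* 9, 1979.
- S. R. S. Varadhan, R. J. Williams. Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.* 38, 1985.
- L. Zhang, N. He, M. Muehlebach. Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859, 2024.

## A Proof of Theorem 2.1

In this appendix, $C$ denotes constants that depend only on $p,q,r,R,B$. We write $\kappa$ for the number of steps and $\mathbb E_k$ for expectation conditional on the past at time $t_k$. Sums over $k$ run over $0\le k<\kappa$.

### A.1 Structural Properties

If $y\in\mathcal C_a$, concavity gives $\frac r{r+a}y\in\mathcal C$. Together with the Lipschitz property of the $g_i$, this shows

$$\operatorname{dist}(y,\mathcal C)\le aR/r\quad\text{for }y\in\mathcal C_a,\qquad\qquad\mathcal C_a+\mathcal B_{a'}\subseteq\mathcal C_{a+a'}.\tag{A1}$$

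In particular, $\|y_k\|\le C$. The test in Step 2 holds for every $\rho\le\delta/B$, so $\rho_k\ge\delta/(2B)$. At most $1/\delta$ steps end at a multiple of $\delta$. Therefore

$$\kappa\le5B^2L/\delta^2\quad\text{on every sample path.}\tag{A2}$$

This bound justifies taking conditional expectations term by term in the sums below.

**Claim A.1** (Increments). *Conditionally on the past at time $t_k$:*

*i) $\sup_{t_k\le t\le t_{k+1}}\|W_t-W_{t_k}\|\ge\rho_k/(2\sqrt q)$ has probability at most $2q\,e^{-L/(8q^2)}$;*

*ii) $u_k$ is symmetric, and $\mathbb E_k[u_ku_k^\top]=c_kh_kI$ with $c_k\in[1/2,1]$.*

*Proof.* The time $t_{k+1}$ is determined at time $t_k$. Hence the $t_k$ are stopping times, and the strong Markov property applies.

In the event of i), some coordinate reaches $\pm\rho_k/(2q)$ within time $\rho_k^2/L$. The Gaussian maximal inequality and a union bound give i).

For ii), $u_k$ has the law of $\sqrt{h_k}\,\xi\,\mathbf 1\{\|\xi\|^2\le a\}$, where $\xi$ is standard normal and $a\ge L/(4q)\ge2(q+2)$. This law is rotation invariant, and

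$$\mathbb E\big[\|\xi\|^2;\ \|\xi\|^2>a\big]\le\mathbb E\|\xi\|^4/a=q(q+2)/a\le q/2.\qquad∎$$

**Lemma A.2** (Total correction). *Let $s_k$ be the sum of the lengths of the corrections in step $k$, and let $S=\sum_ks_k$. Then $\mathbb ES\le C$, and the expected number of corrections is at most $C/\delta$.*

*Proof.* Claim 2.2 ii) gives $2rs_k\le\|\tilde y_k\|^2-\|y_{k+1}\|^2$. Claim A.1 ii) gives $\mathbb E_k\|\tilde y_k\|^2\le\|y_k\|^2+Ch_k$. Summing and using $\sum_kh_k=1$ yields $2r\,\mathbb ES\le R^2+C$. By Claim 2.2 iii), there are at most $S/\delta$ corrections. ∎

### A.2 Approximation Error

**Lemma A.3.** *We have $\mathbb E|K|_1^p\le C$ and $\mathbb E\|X_t-X_s\|^p\le C(t-s)^{p/2}$ for $s\le t$.*

*Proof.* These bounds are standard. Taking $x=-r\nu_t$ in (2) gives $\nu_t^\top X_t\le-r$. Itô's formula for $\|X_t\|^2$ then yields

$$2r|K|_1\le R^2+2RB+B^2+2\int_0^1X_t^\top\sigma(X_t)\,dW_t.$$

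The integrand is bounded, which proves the first bound. Taking $x=X_s$ in (2) gives

$$\|X_t-X_s\|^2\le C(t-s)+2\int_s^t(X_u-X_s)^\top\sigma(X_u)\,dW_u.$$

Let $\psi=\mathbb E\sup_{s\le u\le t}\|X_u-X_s\|^p$, which is finite. The Burkholder–Davis–Gundy (BDG) inequality gives $\psi\le C(t-s)^{p/2}+C(t-s)^{p/4}\psi^{1/2}$, and the second bound follows. ∎

**Lemma A.4** (Error). *Algorithm 1 satisfies $e_p(\hat X)\le C\sqrt\delta$.*

*Proof.* Let $\tau$ be the first time $t$ such that $t\in[t_k,t_{k+1}]$ and $\|W_t-W_{t_k}\|=\rho_k/(2\sqrt q)$ for some $k$. Set $\tau=\infty$ if there is no such time. By (A2), Claim A.1 i) and the choice of $L$,

$$\mathbb P(\tau\le1)\le C\delta^{-2}Le^{-L/(8q^2)}\le C\delta^{-2}e^{-L/(16q^2)}\le C\delta^{p}.\tag{A3}$$

Define $Y_t=y_k+b_k(t-t_k)+\sigma_k(W_t-W_{t_k})$ on $[t_k,t_{k+1})$, and $Y_1=y_\kappa$. Let $Z=X-Y$. Up to time $\tau\wedge1$, the following hold:

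- No increment is discarded in Step 4. The jumps of $Y$ therefore consist of corrections, and by Claim 2.2 i) they do not increase $\|Z\|$.
- By Claim 2.3, $Y_t\in\mathcal C_{2\delta}$. Applying (2) with $x=\mathrm{Proj}_{\mathcal C}(Y_t)$ and then (A1) gives $\nu_t^\top Z_t\le2R\delta/r$.
- We have $\|Y_t-\hat X_t\|\le C\sqrt\delta$.

Let $\underline s=\delta\lfloor s/\delta\rfloor$ and $\varepsilon_s=\|X_s-Y_{\underline s}\|$. At time $s$, the coefficients of $X$ and $Y$ differ by at most $B\varepsilon_s$. Itô's formula between the jumps gives, for $t\le\tau\wedge1$,

$$\|Z_t\|^2\le\int_0^t\big(\|Z_s\|^2+2B^2\varepsilon_s^2\big)\,ds+\mathcal M_t+\frac{4R\delta}r|K|_1,\tag{A4}$$

where $\mathcal M$ is a martingale with $d\langle\mathcal M\rangle_s\le4B^2\|Z_s\|^2\varepsilon_s^2\,ds$.

Let $\phi(t)=\mathbb E\sup_{s\le t\wedge\tau}\|Z_s\|^p$, which is finite. By the BDG, Cauchy–Schwarz and Jensen inequalities,

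$$\mathbb E\sup_{s\le t\wedge\tau}|\mathcal M_s|^{p/2}\le C\phi(t)^{1/2}\Big(\mathbb E\int_0^{t\wedge\tau}\varepsilon_s^p\,ds\Big)^{1/2}.$$

Since $\varepsilon_s\le\|X_s-X_{\underline s}\|+\|Z_{\underline s}\|$, Lemma A.3 gives $\mathbb E[\varepsilon_s^p;\,s\le\tau]\le C\delta^{p/2}+C\phi(s)$. We raise (A4) to the power $p/2$, take suprema and expectations, and absorb the factor $\phi(t)^{1/2}$ by Young's inequality. This yields

$$\phi(t)\le C\delta^{p/2}+C\int_0^t\phi(s)\,ds.$$

Gronwall's inequality gives $\phi(1)\le C\delta^{p/2}$. Together with the third property above, this bounds the error on $\{\tau>1\}$. On $\{\tau\le1\}$, we use $\|X_t-\hat X_t\|\le C$ and (A3). ∎

### A.3 Number of Steps

For a matrix $\Sigma\in\mathbb R^{n\times q}$ with $\|\Sigma\|\le B$ and for $y\in\mathcal C_{2\delta}$, define

$$\varrho_\Sigma(y):=\max\{\rho\in[0,\sqrt\delta]\mid y+\rho\Sigma e\in\mathcal C_{2\delta}\ \ \forall e\in\mathcal E\}.$$

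The admissible pairs $(y,\rho)$ form a convex set, so $\varrho_\Sigma$ is concave. By (A1), it is at least $\delta/(4B)$ on $\mathcal C_{7\delta/4}$. Writing $\varrho_k=\varrho_{\sigma_k}(y_k)$, we have $\varrho_k/2<\rho_k\le\varrho_k$.

**Claim A.5** (Stability of the radius).

*i) For $y,y'\in\mathcal C_{7\delta/4}$, we have $|\ln\varrho_\Sigma(y)-\ln\varrho_\Sigma(y')|\le4\|y-y'\|/\delta$.*

*ii) For $y\in\mathcal C_\delta$, we have $|\ln\varrho_\Sigma(y)-\ln\varrho_{\Sigma'}(y)|\le\|\Sigma-\Sigma'\|/\sqrt\delta$.*

*Proof.* i) For $y\in\mathcal C_{7\delta/4}$, the concave function $\varrho_\Sigma$ is nonnegative on $y+\mathcal B_{\delta/4}$. Its supergradients at $y$ therefore have norm at most $4\varrho_\Sigma(y)/\delta$. Integrating along the segment from $y$ to $y'$, which lies in $\mathcal C_{7\delta/4}$, proves the bound.

ii) Let $\Gamma$ be the gauge of $\mathcal C_{2\delta}-y$. This set contains $\mathcal B_\delta$, so $\Gamma$ is $(1/\delta)$-Lipschitz. We have

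$$1/\varrho_\Sigma(y)=\max\Big\{\delta^{-1/2},\ \max_{e\in\mathcal E}\Gamma(\Sigma e)\Big\},$$

and the logarithm is $\sqrt\delta$-Lipschitz on $[\delta^{-1/2},\infty)$. ∎

**Lemma A.6** (Main). *Let $A_k=\ln\varrho_k-\ln\varrho_{\sigma_k}(y_k+\sigma_ku_k)$. Then $|A_k|\le\ln2$ and $\mathbb E_kA_k\ge0$. If $\varrho_k<\sqrt\delta$ and $h_k=\rho_k^2/L$, then $\mathbb E_kA_k\ge1/(16L)$.*

*Proof.* By Claim 2.3, the function $s\mapsto\varrho_{\sigma_k}(y_k+s\sigma_ku_k)$ is defined on $[-2,2]$. It is concave and nonnegative, so its values at $0$ and $1$ are within a factor $2$. This proves $|A_k|\le\ln2$. We now distinguish two cases.

**Case 1.** Suppose $\varrho_k=\sqrt\delta$. This is the largest possible radius, so $A_k\ge0$.

**Case 2.** Suppose $\varrho_k<\sqrt\delta$. By maximality, $y_k+\varrho_k\sigma_ke$ lies on the boundary of $\mathcal C_{2\delta}$ for some $e\in\mathcal E$. Let $\zeta$ be an outer normal at this point. Since $y_k$ is an interior point, $\zeta^\top\sigma_ke>0$, and we scale $\zeta$ so that $\zeta^\top\sigma_ke=1$. Then

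$$\zeta^\top(x-y_k)\le\varrho_k\quad\text{for all }x\in\mathcal C_{2\delta}.$$

The vector $a=\sigma_k^\top\zeta$ satisfies $\|a\|\ge a^\top e=1$. For $y'=y_k\pm\sigma_ku_k$, we insert $x=y'+\varrho_{\sigma_k}(y')\sigma_ke$ and obtain

$$0<\varrho_{\sigma_k}(y_k\pm\sigma_ku_k)\le\varrho_k\mp a^\top u_k.$$

By the symmetry of $u_k$ and Claim A.1 ii),

$$\mathbb E_kA_k\ge-\frac12\,\mathbb E_k\ln\Big(1-\frac{(a^\top u_k)^2}{\varrho_k^2}\Big)\ge\frac{\mathbb E_k(a^\top u_k)^2}{2\varrho_k^2}\ge\frac{h_k}{4\varrho_k^2}.$$

If $h_k=\rho_k^2/L$, the right-hand side is at least $1/(16L)$. ∎

**Lemma A.7** (Cost). *The expected cost of Algorithm 1 is at most $CL/\delta$.*

*Proof.* Set $\sigma_\kappa=\sigma(y_\kappa)$ and write $\ln\varrho_k-\ln\varrho_{k+1}=A_k+D_k$. By Claim A.5,

$$|D_k|\le\frac4\delta(Bh_k+s_k)+\frac{\|\sigma_{k+1}-\sigma_k\|}{\sqrt\delta}.$$

The matrix $\sigma_k$ changes only at multiples of $\delta$. Between two consecutive multiples, the iterate moves by a martingale with second moment at most $B^2\delta$, a drift of length at most $B\delta$, and the corrections. Hence

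$$\mathbb E\sum_k\|\sigma_{k+1}-\sigma_k\|\le B\big(B/\sqrt\delta+B+\mathbb ES\big).$$

Lemma A.2 now gives $\mathbb E\sum_k|D_k|\le C/\delta$. Telescoping yields

$$\mathbb E\sum_kA_k\le\ln(4B/\sqrt\delta)+C/\delta\le C/\delta.$$

There are three kinds of steps. At most $1/\delta$ steps end at a multiple of $\delta$. Among the others, those with $\varrho_k=\sqrt\delta$ have length $\delta/L$, so there are at most $L/\delta$ of them. By Lemma A.6, the expected number of the remaining steps is at most $16L\,\mathbb E\sum_kA_k$. Thus $\mathbb E\kappa\le CL/\delta$.

It remains to count oracle calls. Step 6 uses one call per step and one per correction. Finding $\rho_0$ takes at most $CL$ calls. Finding $\rho_{k+1}$ takes at most

$$2q\big(2+|\log_2(\rho_{k+1}/\rho_k)|\big)\le C(1+|D_k|)$$

calls, because $|A_k|\le\ln2$. The expected total is at most $CL/\delta$. ∎

Since $L\le C\ln(1/\delta)$, Lemmas A.2, A.4 and A.7 prove Theorem 2.1. Its last sentence follows by taking $\delta$ of order $\ln N/N$.

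## B Proof of Theorem 3.1

In this appendix, $c,C>0$ depend only on $\beta$. We set $\gamma=1-\beta$ and $\eta=N^{-1/2}$, and $\mathbb E_k$ conditions on the past at time $k/N$.

### B.1 Key Geometric Property

The point $o=(1/2,0,0)$ satisfies $g_i(o)=1/2$ for all $i$. Hence every inward normal of $\mathcal C$ is a nonnegative combination of active gradients, and concavity gives

$$\nabla g_i(x)^\top(o-x)\ge1/2\quad\text{whenever }g_i(x)=0.\tag{B1}$$

We map $x\in\mathbb R^3$ to $z(x)=x_1+\mathrm ix_2/\mu\in\mathbb C$. This turns the noise in (5) into a standard planar Brownian motion and sends $\mathcal C$ into the wedge $\mathcal W=\{|\arg z|\le\vartheta\}$. The faces $g_1=0$ and $g_2=0$ go to the rays $\arg z=\vartheta$ and $\arg z=-\vartheta$. The gradients of $g_1,\dots,g_4$ go to

$$e^{-\mathrm i\vartheta}/\cos\vartheta,\qquad e^{\mathrm i\vartheta}/\cos\vartheta,\qquad1,\qquad-1.$$

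Let $\Phi(z)=\operatorname{Re}z^\gamma$, using the principal branch. On $\mathcal W$, this function is $\gamma$-Hölder and satisfies $c|z|^\gamma\le\Phi(z)\le|z|^\gamma$.

**Claim B.1.** *The function $\Phi$ is harmonic on $\mathbb C\setminus(-\infty,0]$ and invariant under conjugation. On this set:*

*i) its derivative in direction $1$ lies between $\frac12|z|^{-\beta}$ and $|z|^{-\beta}$;*

*ii) its derivative in direction $e^{-\mathrm i\vartheta}$ vanishes for $\arg z=\vartheta$ and is nonpositive for $\arg z\in[\vartheta,\pi)$.*

*Proof.* The derivative in direction $e^{\mathrm i\varphi}$ equals $\gamma|z|^{-\beta}\cos(\varphi-\beta\arg z)$. Both statements follow from $\beta\le1/4$ and $(1+\beta)\vartheta=\pi/2$. ∎

### B.2 The True Process

**Lemma B.2.** *For $t\in(0,1]$, we have $\mathbb EX^{(3)}_t\ge t^M(1-Ct^{2M\beta})$.*

*Proof.* Choosing the multipliers of least norm, write $dK=\sum_i\nabla g_i(X)\,d\ell_i$. Each $\ell_i$ is continuous and nondecreasing, starts at $0$, and grows only when $g_i(X)=0$. Itô's formula for $\|X-o\|^2$ and (B1) give $\mathbb E\sum_i\ell_i(1)\le C$.

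The third coordinate solves $dX^{(3)}_t=Mt^{M-1}dt-X_t^{(3)}d\ell_3(t)$. Therefore

$$t^Me^{-\ell_3(t)}\le X^{(3)}_t\le t^M.\tag{B2}$$

In particular, $g_3\ge0$ forces $X^{(1)}_t>0$ for $t>0$, so $z(X_t)$ avoids the singularity of $\Phi$.

We apply Itô's formula to $\Phi(z(X))$ on $[t',t]$, where $t'>0$. By Claim B.1, the second-order term and the terms in $d\ell_1$ and $d\ell_2$ vanish. When $\ell_3$ grows, (B2) gives $|z|\le Ct^{2M}$. When $\ell_4$ grows, $|z|\ge1$. Since $\Phi$ is bounded on $z(\mathcal C)$, localization and Claim B.1 i) yield

$$c\,t^{-2M\beta}\,\mathbb E[\ell_3(t)-\ell_3(t')]\le C+\mathbb E\ell_4(1)\le C.$$

Letting $t'\to0$ gives $\mathbb E\ell_3(t)\le Ct^{2M\beta}$. The lemma follows from (B2) and $e^{-x}\ge1-x$. ∎

### B.3 The Scheme

Let $\tilde P_k$ be the point that is projected in (3), and put $z_k=z(P_k)$ and $\tilde z_k=z(\tilde P_k)$. Then $(\tilde z_k-z_k)/\eta$ is a standard planar Gaussian, independent of the past. The optimality conditions of the projection read

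$$P_{k+1}=\tilde P_k+\sum_i\lambda_{k,i}\nabla g_i(P_{k+1}),\qquad\lambda_{k,i}\ge0,\qquad\lambda_{k,i}\,g_i(P_{k+1})=0.\tag{B3}$$

For the third coordinate, this gives

$$P^{(3)}_{k+1}=\frac{P^{(3)}_k+M(k/N)^{M-1}/N}{1+\lambda_{k,3}},\qquad\text{and hence}\qquad0\le P_k^{(3)}\le(k/N)^M.\tag{B4}$$

For $k\ge1$, we have $P^{(3)}_{k+1}>0$ and thus $P^{(1)}_{k+1}>0$. At most one of $g_1,g_2$ is then active at $P_{k+1}$. Since $P^{(3)}_{k+1}\le1$, the same holds for $g_3,g_4$, and the multipliers are unique.

Let $\chi(z)=\operatorname{Re}z+\mu|\operatorname{Im}z|$. For $k\ge1$, (B3) gives $|\tilde P_k^{(2)}|=|P_{k+1}^{(2)}|+\lambda_{k,1}+\lambda_{k,2}$. Adding the first coordinate of (B3), we obtain

$$\chi(\tilde z_k)=P^{(1)}_{k+1}+|P^{(2)}_{k+1}|-\lambda_{k,3}+\lambda_{k,4}.\tag{B5}$$

The next lemma shows that, up to a negligible term, $\Phi(z_k)$ can grow in expectation only through the parabolic face. Define

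$$\xi_k=\eta\,\mathbf 1\{\lambda_{k,3}\ge\eta\},\qquad\omega=e^{16\sqrt{\ln N}}.$$

**Lemma B.3.** *If $1\le k<N$ and $((k+1)/N)^{2M}\le\eta$, then*

$$\mathbb E_k[\Phi(z_{k+1})-\Phi(z_k)]\le C\omega\,\eta^{-\beta}\,\mathbb E_k\xi_k+CN^{-3}.$$

*Proof.* The cone $\mathcal N=\{\chi\le0\}$ contains $(-\infty,0]$. Let $z^*$ be its point nearest to $z_k$, and let $d=|z_k-z^*|/\eta$.

**Part I) A lower bound on $\mathbb E_k\xi_k$.** By (B5), $\lambda_{k,3}\ge-\chi(\tilde z_k)$. The function $\chi$ is $\sqrt2$-Lipschitz, so $\chi\le-\eta$ on the disc of radius $\eta$ around $z^*-3\eta$. This disc lies within distance $(d+4)\eta$ of $z_k$. Integrating the Gaussian density over it gives

$$\mathbb E_k\xi_k\ge\tfrac12\,\eta\,e^{-(d+4)^2/2}.\tag{B6}$$

**Part II) Small increments.** Suppose $\lambda_{k,3}>0$. Then $|P_{k+1}^{(2)}|\le P_{k+1}^{(1)}\le\eta/2$ by (B4), and $\lambda_{k,4}=0$. By (B5), $\tilde z_k-\eta\in\mathcal N$. Hence $\lambda_{k,3}=0$ on the event

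$$G=\{|\tilde z_k-z_k|<(d-1)\eta\}.$$

We claim that $\Phi(z_{k+1})\le\Phi(\tilde z_k)$ on $G$. By symmetry, assume $\lambda_{k,2}=0$. Then $\tilde z_k$ is reached from $z_{k+1}$ by first adding $-\lambda_{k,1}e^{-\mathrm i\vartheta}/\cos\vartheta$ and then adding $\lambda_{k,4}$. If $\lambda_{k,1}>0$, the first segment starts on the ray $\arg z=\vartheta$ and stays in the sector $\arg z\in[\vartheta,\pi-\vartheta]$. Neither segment meets $(-\infty,0]$. By Claim B.1, $\Phi$ does not decrease along either segment, which proves the claim.

The disc defining $G$ avoids $\mathcal N$, so $\Phi$ is harmonic on it. The mean value property now gives $\mathbb E_k[\Phi(z_{k+1})-\Phi(z_k);\,G]\le0$.

**Part III) Large increments.** The projection is nonexpansive, so $|z_{k+1}-z_k|\le C(|\tilde z_k-z_k|+\eta)$. The norm of a standard planar Gaussian exceeds $a\geq0$ with probability $e^{-a^2/2}$. Using the Hölder property of $\Phi$ outside $G$, and Part II on $G$, we obtain

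$$\mathbb E_k[\Phi(z_{k+1})-\Phi(z_k)]\le C\eta^\gamma(1+d)\,e^{-(d-1)_+^2/2}.$$

If $d>1+3\sqrt{\ln N}$, the right-hand side is at most $CN^{-3}$. Otherwise we compare it with (B6). Since $(d+4)^2-(d-1)_+^2\le10d+16$, it is at most

$$C\eta^{-\beta}(1+d)e^{5d}\,\mathbb E_k\xi_k\le C\omega\,\eta^{-\beta}\,\mathbb E_k\xi_k.\qquad∎$$

**Claim B.4.** *There are $c_1,C_1>0$ such that $c_1(k/N)^{\gamma/2}\le\mathbb E\Phi(z_k)\le C_1(k/N)^{\gamma/2}$ for $1\le k\le N$.*

*Proof.* Since $0\in\mathcal C$, we have $\|P_{j+1}\|\le\|\tilde P_j\|$. This gives $\mathbb E\|P_k\|^2\le Ck/N$, and Jensen's inequality yields the upper bound.

For the lower bound, let $t=k/N$ and consider the event

$$\Big\{W_t^{(1)}\ge\sqrt t/2,\ \ \max_{s\le t}W_s^{(1)}\le\sqrt t\Big\}.$$

Its probability is positive and, by scaling, independent of $t$. By (B3), $P^{(1)}_{j+1}\ge\min\{1,\tilde P_j^{(1)}\}$. On this event, induction therefore gives $P_j^{(1)}\ge W^{(1)}_{j/N}$ for all $j\le k$. Hence $|z_k|\ge\sqrt t/2$. ∎

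Fix an integer $J\ge2$ with $C_1J^{-\gamma/2}\le c_1/2$.

**Lemma B.5.** *Let $N$ be sufficiently large. Let $k_1\ge1$, $k_2=Jk_1$ and $t=k_2/N$, and suppose $t^{2M}\le\eta$. Then*

$$\mathbb EP^{(3)}_{k_2}\le t^M\big(1-c\,\eta^\beta\sqrt t/\omega\big).$$

*Proof.* Let $\Xi=\sum_{k_1\le k<k_2}\xi_k$. Summing Lemma B.3 and applying Claim B.4 gives

$$\tfrac12c_1t^{\gamma/2}\le C\omega\,\eta^{-\beta}\,\mathbb E\Xi+CN^{-2}.$$

Since $1/N\le t\le1$, it follows for large $N$ that $\mathbb E\Xi\ge c\,\eta^\beta\sqrt t/\omega$.

Next we bound the second moment. By (B1) and (B3),

$$\lambda_{k,3}\le\|\tilde P_k-o\|^2-\|P_{k+1}-o\|^2.$$

Moreover, $\mathbb E_k\|\tilde P_k-o\|^2\le\|P_k-o\|^2+C/N$. As $\xi_k\le\lambda_{k,3}$, telescoping gives $\mathbb E_j\sum_{j\le k<k_2}\xi_k\le C$ for every $j\ge1$. Consequently,

$$\mathbb E\Xi^2=\sum_{k_1\le k<k_2}\mathbb E\Big[\xi_k\Big(\xi_k+2\,\mathbb E_{k+1}\sum_{k<j<k_2}\xi_j\Big)\Big]\le C\,\mathbb E\Xi.$$

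The Cauchy–Schwarz inequality then yields

$$\mathbb E\frac\Xi{1+\Xi}\ge\frac{(\mathbb E\Xi)^2}{\mathbb E[\Xi(1+\Xi)]}\ge c\,\mathbb E\Xi.$$

Finally, we iterate (B4) from $k_1$ to $k_2$ and use $\prod_k(1+\lambda_{k,3})\ge1+\Xi$. This gives

$$P^{(3)}_{k_2}\le\frac{(t/J)^M}{1+\Xi}+t^M-(t/J)^M=t^M\Big(1-J^{-M}\frac\Xi{1+\Xi}\Big).$$

Taking expectations proves the lemma. ∎

### B.4 Concluding the Proof

Let $t$ be the largest multiple of $J/N$ with $t^{2M}\le\eta^{1+\beta}$. As $N\to\infty$, we have $t/\eta^{(1+\beta)/(2M)}\to1$. Since $M\ge\beta^{-2}$, it follows for large $N$ that

$$t^M\ge\tfrac12\eta^{(1+\beta)/2},\qquad\sqrt t\ge\eta^{\beta^2/2},\qquad t^{2M\beta}\le\eta^{\beta+\beta^2}.$$

Lemmas B.2 and B.5 give

$$\mathbb E\big[X_t^{(3)}-P^{(3)}_{tN}\big]\ge t^M\Big(c\,\eta^{\beta+\beta^2/2}/\omega-C\eta^{\beta+\beta^2}\Big).$$

The factor $\omega$ grows more slowly than every power of $N$. The bracket is therefore at least $\eta^{\beta+\beta^2}$ for large $N$. Since $3\beta/2+\beta^2<2\beta$, we conclude that

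$$\mathbb E\big[X_t^{(3)}-P^{(3)}_{tN}\big]\ge\tfrac12\,\eta^{1/2+3\beta/2+\beta^2}\ge\eta^{1/2+2\beta}=N^{-1/4-\beta}$$

for all sufficiently large $N$. ∎
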